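# How Many Groups Can an Arm Group Graph Tell Apart?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual bandits with an arm group graph share information between groups whose context distributions have close kernel mean embeddings. We ask how many independent directions such a graph can have when the number of groups is unrestricted. For contexts on the unit sphere of $\mathbb R^d$ and the RBF embedding, the largest possible number of eigenvalues above $\epsilon$ is

$$\exp\Big\{(C_d+o(1))\Big(\frac{d\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{1-1/d}\Big\},\qquad C_d=\frac d{d-1}\big(2(d-1)\zeta(d)\big)^{1/d}.$$

We also find the constant for graphs estimated from $t$ contexts per group. For $d\ge3$ it stops growing at an explicit critical sample size. These results give the maximum information gain of the Gaussian kernel on probability distributions, and the minimax regret under $k$-hop aggregation, each with the exact constant in the exponent. Extra hops lower this constant for linear rewards, but one sigmoid layer cancels the gain.

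## 1 Introduction

In a contextual bandit, a learner repeatedly sees the features of several arms, pulls one, and observes a noisy reward. Qi, Ban and He [1] consider arms that come in groups, each with its own context distribution. Their *arm group graph* has one node per group, and its edge weights are a Gaussian function of the distance between kernel mean embeddings. Their algorithm, AGG-UCB, re-estimates the graph as contexts arrive, aggregates over $k$ hops, and feeds the result to a neural network.

The purpose of the graph is to make many groups behave like a few. However, the regret bound in [1] is stated through an effective dimension that is not evaluated, and the choice of $k$ is studied by experiment. It is not clear how few "a few" is. The nodes range over an infinite-dimensional set of distributions, and the estimated nodes gain degrees of freedom in every round.

We therefore ask: *how many groups can this graph tell apart, and how does that number depend on the sample size and the number of hops?* Our contributions are as follows.

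- First, we determine the largest possible number of eigenvalues above $\epsilon$, for the true graph and for the graph estimated from $t$ contexts per group (Theorem 5.4). On the logarithmic scale, it is the number of states of $t$ bosons of bounded total energy. For $d\ge3$, it saturates in $t$ at the Bose–Einstein condensation threshold.
- Second, we obtain the maximum information gain of the Gaussian kernel on distributions (Corollary 5.5). It exceeds every power of $\log T$ and is smaller than every power of $T$.
- Finally, we determine the minimax regret with an unknown graph of up to $T$ groups (Theorem 5.9). For linear rewards it is
$$\sqrt T\exp\Big\{\Big(\frac{C_d}2+o(1)\Big)\Big(\frac{d\log T}{2k\log\log T}\Big)^{1-1/d}\Big\}.$$
For sigmoid networks of any fixed depth, the same formula holds **with $k$ replaced by 1**, however many hops are used.

Section 2 reviews related work and Section 3 defines the problem. Section 4 describes the learner and Section 5 contains the analysis. Two technical lemmas are proved in the appendices.

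## 2 Related Works

Regret bounds in terms of an effective dimension are known for kernel and graph bandits [2, 3], multi-task bandits [4], and Laplacian kernelized bandits [5]. We evaluate the worst-case dimension of the graphs that the construction in [1] can produce.

The edge weight in [1] is the Gaussian kernel on distributions of Christmann and Steinwart [6]. It is also used in distribution regression, where spectral decay is taken as an assumption [7], and in Bayesian optimization over point sets [8]. On Euclidean domains, Janz, Akhavan and Tsybakov [9] give sharp information gain rates, and Ma and Scarlett [10] convert information gain into regret lower bounds. For a fixed sample size $t$, the results of [9] give our kernel a polylogarithmic upper bound whose exponent grows with $t$. They do not cover growing $t$ or arbitrary distributions, where we know of no earlier matching bounds.

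Several of our tools are borrowed. Partition counts appear in the approximation of analytic functions of infinitely many variables [11, 12]. Lemma 5.1 is a classical type of partition estimate [13], proved with independent geometric multiplicities as in [14, 15]. Extracting powers from an activation by differentiating in the weight is a standard device [16]. Our arm pulling rule is SupLinUCB [17, 18], whose tolerance of misspecification was studied in [19].

## 3 Problem Definition and Notation

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge2$ and uniform probability measure $dx$. Put $q=d-1$. Let $\mathcal P_\infty$ be the set of all distributions on $\mathbb S$, and let $\mathcal P_t$ be the set of empirical distributions of $t$ points, repetitions allowed.

For the RBF kernel $k_{\mathcal G}(x,y)=\exp(-\|x-y\|^2/\sigma_x)$, let $\mu_P=\int k_{\mathcal G}(\cdot,x)\,dP(x)$. With the RKHS norm, the edge weight of [1, Section 4.2] is

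$$w(P,Q)=\exp(-\|\mu_P-\mu_Q\|^2/\sigma_s)=g(P)g(Q)\,e^{b\langle\mu_P,\mu_Q\rangle},\tag{1}$$

where $b=2/\sigma_s$ and $g(P)=\exp(-\|\mu_P\|^2/\sigma_s)$. Both $w$ and $g$ take values in $[w_0,1]$, where $w_0=e^{-2/\sigma_s}$.

A graph $\mathcal G$ is a list $P_1,\dots,P_N$ of distributions. Its adjacency matrix, mean degrees and normalized adjacency matrix are

$$A_{cc'}=w(P_c,P_{c'}),\qquad \bar a_c=\frac1N\sum_{c'}A_{cc'},\qquad S_{cc'}=\frac{A_{cc'}}{N\sqrt{\bar a_c\bar a_{c'}}}.$$

Thus $0\preceq S\preceq I$ and $0<S_{cc'}\le1/(w_0N)$. Our first object of study is

$$\Gamma_t(\epsilon)=\sup_{N}\ \sup_{P_1,\dots,P_N\in\mathcal P_t}\#\{\text{eigenvalues of }S\text{ that are at least }\epsilon\}.$$

**Rewards.** Fix a number of hops $k\ge1$ and a bound $B\ge1$, and let $\sigma(z)=1/(1+e^{-z})$. Define

$$\mathcal F_0(\mathcal G)=\Big\{(c,x)\mapsto\sum_{c'}(S^k)_{cc'}\,\theta_{c'}^\top x:\ \frac1N\sum_c\|\theta_c\|^2\le B^2\Big\},$$

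$$\mathcal F_L(\mathcal G)=\Big\{\sum_j a_j\sigma(f_j):\ f_j\in\mathcal F_{L-1}(\mathcal G),\ \sum_j|a_j|\le B\Big\}\qquad(L\ge1),$$

where the sums have any finite length. The class $\mathcal F_0$ consists of the pre-activations of the aggregation module of [1], with weights on the scale of its initialization. We depart from that architecture in two ways. We omit the skip connection, which bypasses the graph, and we bound later layers in $\ell_1$ instead of using tangent-kernel scaling.

**Protocol.** As in the analysis of [1], each group offers one arm per round. The contexts $x_{c,t}\sim P_c$ are independent and are all observed. The learner picks $c_t$ and receives $h(c_t,x_{c_t,t})$ plus independent standard Gaussian noise. Both $\mathcal G$ and $h\in\mathcal F_L(\mathcal G)$ are unknown. The regret is

$$R(T)=\mathbb E\sum_{t\le T}\Big[\max_c h(c,x_{c,t})-h(c_t,x_{c_t,t})\Big].$$

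Let $R^*_{k,L}(T)$ be its minimax value over all such $h$ and all graphs with $2\le N\le T$. The parameters $d,k,L,B,\sigma_x,\sigma_s$ are fixed and known. Constants $C$ may depend on them, but never on $N$ or the distributions.

## 4 Proposed Sup-AGG Framework

The learner works in epochs $t_0\le t<2t_0$, for $t_0=1,2,4,\dots$. In each epoch it fixes a graph and an embedding, and uses only that epoch's rewards.

### 4.1 Arm Group Graph Estimation

Let $\widehat P_c$ be the empirical distribution of the first $t_0$ contexts of group $c$. We round it to a fixed finite $T^{-1/2}$-net of $\mathcal P_\infty$ in the distance $\|\mu_P-\mu_Q\|$, so that all later choices are measurable. These distributions define the graph $\widehat{\mathcal G}$.

### 4.2 Group-Aware Arm Embedding

Choose a linear space $V$ of bounded measurable functions on $[N]\times\mathbb S$, of least dimension $n\ge1$, that approximates every member of $\mathcal F_L(\widehat{\mathcal G})$ uniformly within $T^{-1/2}$. By Auerbach's lemma, $V$ has a basis $\phi=(\phi_1,\dots,\phi_n)$ such that $\|\phi_j\|_\infty=1$ and $\|\theta\|_\infty\le\|\theta^\top\phi\|_\infty$ for all $\theta$. The arm $x_{c,t}$ is embedded as $\phi(c,x_{c,t})$.

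### 4.3 Reward Estimation and Arm Pulling

Each level $l=1,\dots,\lceil\log_2T\rceil$ stores its own rounds. With sums over those rounds, put

$$Z_l=\tfrac1nI+\sum\phi\phi^\top,\qquad\widehat\theta_l=Z_l^{-1}\sum r\phi,$$

where $r$ is the observed reward. Let $\gamma=C\sqrt{\log(NT)}$ for a large constant $C$. In each round, all arms start active and the levels are visited in order.

1. If some active arm has $\gamma\|\phi\|_{Z_l^{-1}}>2^{-l}$, pull the first such arm, store the round at level $l$, and stop.
2. Otherwise, discard the arms whose estimate $\widehat\theta_l^\top\phi$ is more than $2^{1-l}$ below the largest active estimate, and go to the next level.
3. After the last level, pull any active arm and store nothing.

## 5 Theoretical Analysis

We begin with some background. Let $Y_0=1,Y_1,Y_2,\dots$ be real orthonormal spherical harmonics with nondecreasing degrees $n_i$. There are $H_n\sim2n^{q-1}/(q-1)!$ of degree $n$, and $\sum_{n_i=n}Y_i^2=H_n$.

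The RBF kernel equals $\sum_i\lambda_iY_i(x)Y_i(y)$. Here $\lambda_i=\lambda(n_i)$, and $\lambda(n)$ is a fixed positive multiple of the modified Bessel function $I_{n+d/2-1}(2/\sigma_x)$ [20]. Hence, for some constant $C_1\ge1$,

$$(C_1n)^{-n}\le\lambda(n)\le H_n\lambda(n)\le(C_1/n)^n\qquad(n\ge1).\tag{2}$$

Writing $P(Y_i)=\int Y_i\,dP$, we have

$$\mu_P=\sum_i\lambda_iP(Y_i)Y_i,\qquad\|\mu_P-\mu_Q\|^2=\sum_i\lambda_i\big(P(Y_i)-Q(Y_i)\big)^2.\tag{3}$$

We also use *Fekete points*. Every $n$-dimensional space of continuous functions on a compact set admits points $z_1,\dots,z_n$ and a basis $\ell_1,\dots,\ell_n$ with $\ell_j(z_i)=\mathbf 1\{i=j\}$ and $\|\ell_j\|_\infty\le1$. To see this, maximize the absolute determinant of the evaluation matrix and apply Cramer's rule.

Let $\mathcal A_t(D)$ be the set of multi-indices $\alpha=(\alpha_i)_{i\ge1}$ with $|\alpha|=\sum\alpha_i\le t$ and $\sum n_i\alpha_i\le D$. Let $\mathcal A_t^\circ(D)$ consist of those supported on

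$$I=\{i:D^{1/(2d)}<n_i\le M\},\qquad M=D^{1/d}\log D.$$

With $\mathrm{Li}_d(z)=\sum_{r\ge1}z^r/r^d$, define

$$s(\tau)=\min_{\nu\ge0}\Big\{\nu\tau+\frac dq\big(2q\,\mathrm{Li}_d(e^{-\nu})\big)^{1/d}\Big\},\qquad s(\infty)=C_d,\qquad\tau_c=\frac{2\zeta(d-1)}{(2q\zeta(d))^{q/d}}.$$

The function $s$ is continuous and nondecreasing on $(0,\infty]$. The threshold $\tau_c$ is finite exactly when $d\ge3$.

**Lemma 5.1.** *If $D\to\infty$ and $t/D^{q/d}\to\tau\in(0,\infty]$, then $\log|\mathcal A_t(D)|$ and $\log|\mathcal A_t^\circ(D)|$ both equal $(s(\tau)+o(1))D^{q/d}$. Moreover, $s(\tau)=C_d$ if and only if $\tau\ge\tau_c$.*

The proof is in Appendix A.

### 5.1 Spectrum of the Arm Group Graph

Throughout this subsection, $\epsilon\to0$ and $t=t(\epsilon)\in\mathbb N\cup\{\infty\}$, with

$$E=\log(1/\epsilon),\qquad D=D(\epsilon)=\frac{dE}{\log E},\qquad\frac t{D^{q/d}}\to\tau\in(0,\infty].$$

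Note that $D\log M\sim E$. This relation explains the choice of $D$: a typical member of $\mathcal A_t(D)$ uses degrees near $D^{1/d}$, so by (2) the product of its eigenvalues is about $\epsilon$.

#### 5.1.1 Bounding the dimension from above

Equip $C(\mathbb S;\mathbb C)\times\mathbb C^d$ with the maximum of the uniform and Euclidean norms. By Arzelà–Ascoli, its subset

$$K=\{(\mu_P,y):P\in\mathcal P_\infty,\ y\in\mathbb R^d,\ \|y\|\le1\}$$

is totally bounded. Call a function *$(\rho,C_0)$-regular* if it is real on $K$, and is holomorphic and bounded by $C_0$ on the open $\rho$-neighborhood of $K$.

**Lemma 5.2.** *Fix $\rho,C_0>0$. There is a space $V$ of bounded measurable functions of $P\in\mathcal P_t$ and $\|y\|\le1$, with $\log\dim V\le(s(\tau)+o(1))D^{q/d}$, that approximates $F(\mu_P,y)$ uniformly within $\epsilon$ for every $(\rho,C_0)$-regular $F$.*

**Proof.** Fix $\eta\in(0,1)$, and put $m=\lfloor E^{(1-\eta)/d}\rfloor$ and $r=m/(2C_1)$. Let $\pi_n\mu_P$ be the degree-$n$ part of $\mu_P$. Its uniform norm is at most $H_n\lambda(n)$. Define

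$$u=\Big(\sum_{n\le m}\pi_n\mu_P,\ y\Big),\qquad v(z)=\Big(\sum_{n>m}z^n\pi_n\mu_P,\ 0\Big).$$

Then $(\mu_P,y)=u+v(1)$, and (2) gives $\|v(z)\|\le2^{-m}$ for $|z|\le r$.

Partition $K$ into $O(1)$ Borel cells of diameter at most $\rho/4$. On each cell, let $u_0$ be the value of $u$ at a fixed point of that cell. For small $\epsilon$, the function

$$G(z_1,z_2)=F\big(u_0+z_1(u-u_0)+v(z_2)\big)=\sum_{i,j}G_{ij}z_1^iz_2^j$$

is holomorphic and bounded by $C_0$ on $|z_1|\le2$, $|z_2|\le r$. Therefore $|G_{ij}|\le C_02^{-i}r^{-j}$. In $G(1,1)=F(\mu_P,y)$, keep only the terms with $i\le2E$ and $j\le D':=(1+\eta)E/\log r$. The error is $O(2^{-2E}+e^{-(1+\eta)E})\le\epsilon$.

By the Taylor expansion of $F$ at $u_0$, each $G_{ij}$ is a finite sum of multilinear forms. Their arguments are $i$ copies of $u-u_0$, together with components $\pi_n\mu_P$ whose degrees add up to $j$. The retained terms are thus combinations of products of two factors:

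- a polynomial of degree at most $2E$ in the $O(m^q)$ coordinates of $u$;
- a monomial $\prod_iP(Y_i)^{\alpha_i}$ with $\sum n_i\alpha_i\le D'$.

On $\mathcal P_t$, these monomials span at most $|\mathcal A_t(D')|$ dimensions. This is immediate for $t=\infty$. For finite $t$, they are symmetric polynomials of total degree at most $D'$ in the $t$ sample points. On $\mathbb S^t$, such polynomials are spanned by the symmetrizations of $Y_{i_1}\otimes\cdots\otimes Y_{i_t}$ of total degree at most $D'$, which are indexed by $\mathcal A_t(D')$.

Taking real parts and summing over the cells gives

$$\log\dim V\le O(m^q\log E)+\log|\mathcal A_t(D')|.$$

The first term is $o(D^{q/d})$, and $D'\sim\frac{1+\eta}{1-\eta}D$. Apply Lemma 5.1 and let $\eta\downarrow0$. ∎

#### 5.1.2 Bounding the dimension from below

**Lemma 5.3.** *There is a graph with nodes in $\mathcal P_t$ such that $\lambda_{\min}(S)\ge\epsilon$ and $\log N=(s(\tau)+o(1))D^{q/d}$. If $t=\infty$, every node can be taken to give mass at least $1/2$ to the point $e_1$.*

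**Proof.** Fix $\eta\in(0,1)$ and $0<\tau'<\tau$. Put $D'=(1-\eta)D$ and $r=\lfloor\tau'D'^{\,q/d}\rfloor$, so that eventually $r\le t$.

Let $\vartheta=r\lfloor t/r\rfloor/t\in[1/2,1]$, or $\vartheta=1/2$ if $t=\infty$. The map $P\mapsto\vartheta P+(1-\vartheta)\delta_{e_1}$ sends $\mathcal P_r$ into $\mathcal P_t$. Its effect on $w$ is to replace $\sigma_s$ by $\sigma_s/\vartheta^2$. It therefore suffices to work in $\mathcal P_r$, with estimates that are uniform over bandwidths in $[\sigma_s,4\sigma_s]$.

View each $\alpha\in\mathcal A_r^\circ(D')$ as a multiset of harmonics, pad it with $Y_0$ to size $r$, and symmetrize the tensor product. These functions on $\mathbb S^r$ span a space $U$ of dimension $N=|\mathcal A_r^\circ(D')|$. For $f\in U$, put $V_f(P)=\int f\,dP^{\otimes r}$. We claim that

$$\|f\|_\infty\le(4e)^r\sup_{P\in\mathcal P_r}|V_f(P)|.\tag{4}$$

Fix $x_1,\dots,x_r$. The polynomial $p(u)=\int f\,d(\sum_ju_j\delta_{x_j})^{\otimes r}$ is homogeneous of degree $r$, and its coefficient of $u_1\cdots u_r$ is $r!\,f(x_1,\dots,x_r)$. With $\bar u=\sum_ju_j/r$,

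$$p(u)=\sum_{\beta\in\mathbb Z_{\ge0}^r,\ |\beta|=r}p(\beta)\prod_{j=1}^r\prod_{l=0}^{\beta_j-1}\frac{u_j-l\bar u}{l+1}.$$

Indeed, the product indexed by $\beta$ equals $\prod_j\binom{\beta'_j}{\beta_j}=\mathbf 1\{\beta'=\beta\}$ at the lattice point $\beta'$. By counting dimensions, these products form the Lagrange basis of the homogeneous polynomials of degree $r$.

The coefficients of each linear factor have $\ell_1$ norm at most 1. There are at most $4^r$ terms, and $|p(\beta)|\le r^r\sup_{\mathcal P_r}|V_f|$. Since $r^r/r!\le e^r$, this proves (4).

By (1), the kernel $w$ has the feature map $g(P)\bigoplus_j\sqrt{b^j/j!}\,\mu_P^{\otimes j}$. By (2), the product of the eigenvalues in each tensor spanning $U$ is at least $C^{-r}(C_1M)^{-D'}$. In the RKHS of $w$, we therefore have

$$\|gV_f\|_w^2\le r!\,b^{-r}C^r(C_1M)^{D'}\|f\|_{L^2}^2.\tag{5}$$

By (4), the functions $V_f$ form an $N$-dimensional space on $\mathcal P_r$. Take its Fekete points $P_1,\dots,P_N$ as the nodes, with basis $\ell_1,\dots,\ell_N$. By (4) and (5), each function $g\ell_c/g(P_c)$ has RKHS norm at most $\Lambda$, where

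$$\log\Lambda^2=D'\log M+O(D+r\log r)=(1-\eta+o(1))E.$$

This function is 1 at $P_c$ and 0 at the other nodes. Pairing it with $\sum_{c'}z_{c'}w(\cdot,P_{c'})$ gives $z_c^2\le\Lambda^2z^\top Az$ for every $z\in\mathbb R^N$. Hence

$$\lambda_{\min}(S)\ge\lambda_{\min}(A)/N\ge(N\Lambda)^{-2}\ge\epsilon,$$

because $\log N=o(E)$. Apply Lemma 5.1, and let $\eta\downarrow0$ and $\tau'\uparrow\tau$ sufficiently slowly. ∎

#### 5.1.3 Combining the two bounds

**Theorem 5.4.** *If $\epsilon\to0$ and $t/D(\epsilon)^{q/d}\to\tau\in(0,\infty]$, then*

$$\log\Gamma_t(\epsilon)=(s(\tau)+o(1))\Big(\frac{d\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{1-1/d}.$$

**Proof.** Lemma 5.3 gives the lower bound. For the upper bound, write

$$w(P,Q)=g(P)F_Q(\mu_P),\qquad F_Q(u)=g(Q)\exp\Big(b\int u\,dQ\Big).$$

The functions $F_Q$ are regular, with constants independent of $Q$. By Lemma 5.2 at accuracy $w_0\epsilon/2$, all columns of $A$ lie entrywise within $w_0\epsilon/2$ of one subspace. After normalization,

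$$S=S_1+S_2,\qquad\operatorname{rank}S_1\le e^{(s(\tau)+o(1))D^{q/d}},\qquad|(S_2)_{cc'}|\le\frac\epsilon{2N}.\tag{6}$$

Since $\|S_2\|<\epsilon$, at most $\operatorname{rank}S_1$ eigenvalues of $S$ reach $\epsilon$. ∎

For $d\ge3$, a sample of $\tau_cD^{q/d}$ contexts per group therefore already attains the constant $C_d$ of unrestricted distributions, and no smaller multiple of $D^{q/d}$ does. For $d=2$, no finite multiple does.

**Corollary 5.5.** *Fix $\lambda>0$, and let $\mathcal I_t(T)$ be the supremum of $\log\det(I+A/\lambda)$ over $T$ nodes in $\mathcal P_t$. If $t/D(1/T)^{q/d}\to\tau\in(0,\infty]$, then*

$$\mathcal I_t(T)=\exp\Big\{(s(\tau)+o(1))\Big(\frac{d\log T}{\log\log T}\Big)^{1-1/d}\Big\}.$$

**Proof.** By the min-max principle, the $j$-th eigenvalue of $A/N$ lies between $w_0$ and 1 times the $j$-th eigenvalue of $S$. Splitting the eigenvalues of $A$ at $T^{-\eta}$ and $T^{-1}$ gives

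$$\mathcal I_t(T)\le\Gamma_t(T^{-1-\eta})\log(1+T/\lambda)+\Gamma_\infty(T^{-2})T^{-\eta}/\lambda+1/\lambda.$$

The middle term tends to zero. Letting $\eta\downarrow0$ proves the upper bound.

For the lower bound, take the graph of Lemma 5.3 with $\epsilon=1/T$, and repeat each node at least $\lfloor T/N\rfloor$ times. The resulting adjacency matrix has $N$ eigenvalues of size at least $w_0/2$. ∎

### 5.2 Upper Confidence Bound

Put $k_0=k$, and $k_L=1$ for $L\ge1$. Define

$$\Phi_T=C_d\Big(\frac{d\log T}{2k_L\log\log T}\Big)^{q/d}\sim C_d\,D\big(T^{-1/(2k_L)}\big)^{q/d}.$$

**Lemma 5.6.** *There is a number $n_T=e^{(1+o(1))\Phi_T}$ such that, for every graph $\mathcal G$, the class $\mathcal F_L(\mathcal G)$ is approximated uniformly within $T^{-1/2}$ by a space of bounded measurable functions of dimension at most $n_T$.*

**Proof.** For $L=0$, use (6) with $t=\infty$ and $\epsilon=(B\sqrt T)^{-1/k}$. We have

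$$S^k=S_2^k+\sum_{j<k}S_2^jS_1S^{k-1-j}.$$

The entries of $S_2^k$ are at most $\epsilon^k/N$ in absolute value, so this term contributes at most $B\epsilon^k=T^{-1/2}$ to a reward. The remaining terms give a space of dimension at most $dk\operatorname{rank}S_1$.

For $L\ge1$, we show that every reward has the form $F(\mu_{P_c},\sqrt{g(P_c)}\,x)$, where $F$ is regular with constants independent of the graph and the weights. Lemma 5.2 with $\epsilon=T^{-1/2}$ then gives the claim.

For a member of $\mathcal F_0$, put $\theta'=S^{k-1}\theta$, which also has mean square at most $B^2$. Let $\bar F=\frac1N\sum_cF_{P_c}$. Since $\bar a_c=g(P_c)\bar F(\mu_{P_c})$, we may take

$$F(u,y)=\frac1N\sum_{c'}\frac{F_{P_{c'}}(u)}{\sqrt{\bar F(u)\,\bar a_{c'}}}\ \theta_{c'}'^{\top}y.$$

Within distance $1/b$ of $K$, each $F_Q$ has argument in $[-1,1]$ and modulus between two positive constants. Hence $\operatorname{Re}\bar F$ is bounded away from zero there, and $F$ is regular.

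If $F$ is $(\rho,C_0)$-regular with $C_0\ge1$, the Schwarz lemma gives $|\operatorname{Im}F|\le1$ within distance $\rho/(2C_0)$ of $K$. On the strip $|\operatorname{Im}z|\le1$, the sigmoid is holomorphic and bounded by 1. The next layer is therefore $(\rho/(2C_0),B)$-regular, and induction on $L$ finishes the proof. ∎

**Lemma 5.7.** *For every number of groups $N$, Sup-AGG satisfies $R(T)\le C\sqrt{n_TT\log(NT)}\,\log T$.*

**Proof.** *Graph error.* The empirical embedding of $t_0$ contexts has expected error at most $t_0^{-1/2}$. By McDiarmid's inequality and a union bound, with probability at least $1-1/T$ every epoch satisfies

$$\delta:=\max_c\|\mu_{\widehat P_c}-\mu_{P_c}\|\le C\sqrt{\log(NT)/t_0}.$$

The entries of $A$ and $\widehat A$ differ by $O(\delta)$. Mean degrees lie in $[w_0,1]$, so the entries of $S$ and $\widehat S$ differ by $O(\delta/N)$. By telescoping, so do those of $S^k$ and $\widehat S^k$. Using the weights of $h$ on $\widehat{\mathcal G}$ therefore changes $h$ by $O(\delta)$. Consequently, some $v=\theta^\top\phi\in V$ satisfies

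$$\|h-v\|_\infty\le\varepsilon_0:=C\sqrt{\log(NT)/t_0},\qquad\|\theta\|_2\le C\sqrt n.$$

*Parameter error.* Condition on all contexts, and draw the noise for each epoch and level from a separate independent sequence. The rounds and arms stored at level $l$ depend only on the noise at lower levels. The error $(\widehat\theta_l-\theta)^\top\phi$ has three parts:

- The noise term is conditionally Gaussian, with variance at most $\|\phi\|_{Z_l^{-1}}^2$.
- The regularization term is at most $n^{-1/2}\|\theta\|_2\|\phi\|_{Z_l^{-1}}$.
- The misspecification term is at most $\varepsilon_0\sqrt{t_0}\,\|\phi\|_{Z_l^{-1}}$ by Cauchy–Schwarz, since the epoch has at most $t_0$ rounds.

With probability at least $1-1/T$, all rounds, levels and arms thus satisfy

$$|(\widehat\theta_l-\theta)^\top\phi|\le\gamma\|\phi\|_{Z_l^{-1}}.$$

*Summation.* On these events, the best arm under $v$ is never discarded, and an arm surviving level $l$ has gap at most $2^{2-l}$ under $v$. A round stored at level $l$ therefore costs $O(2^{-l})$ under $v$, and an unstored round costs $O(1/T)$.

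Suppose level $l$ stores $T_l$ rounds. The elliptical potential inequality [21, Lemma 11] bounds $\sum\min(1,\|\phi\|_{Z_l^{-1}}^2)$ over these rounds by twice the increase in $\log\det Z_l$. Hence

$$T_l4^{-l}\le2\gamma^2n\log(1+Tn).$$

Summing over the levels by Cauchy–Schwarz, the epoch costs $O(\gamma\sqrt{nt_0}\log T)+2\varepsilon_0t_0$ under $h$. Now sum over the epochs and use $n\le n_T$. The failure events contribute $O(1)$. ∎

### 5.3 Regret Bound

For the lower bound with sigmoids, we need rewards that single out one group despite the smoothing by $S^k$. The next lemma provides them and is proved in Appendix B.

**Lemma 5.8.** *Fix $k,L\ge1$, $\eta\in(0,1)$ and $\tau\in(0,\infty)$, and let $D=D(T^{-(1-\eta)/2})$. For large $T$, there are an odd integer $p\le\log T$ and a graph with at most $T$ nodes, $n$ of them marked, with the following properties.*

1. *The marked nodes have densities at least $1/2$, and $\log n=(s(\tau)+o(1))D^{q/d}$.*
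2. *For every marked $j$ and every $0<\Delta\le\sqrt{n/T}$, some $h_j\in\mathcal F_L(\mathcal G)$ satisfies*

$$\big|h_j(c,x)-\Delta x_1^p\,\mathbf 1\{c=j\}\big|\le T^{-3/4}\quad\text{for all }c,x.\tag{7}$$

**Theorem 5.9.** *For all fixed $k\ge1$ and $L\ge0$,*

$$R^*_{k,L}(T)=\sqrt T\exp\Big\{\Big(\frac{C_d}2+o(1)\Big)\Big(\frac{d\log T}{2k_L\log\log T}\Big)^{1-1/d}\Big\},$$

*where $k_0=k$ and $k_L=1$ for $L\ge1$. The lower bound holds even if the learner knows the graph.*

**Proof.** Lemmas 5.6 and 5.7 give the upper bound, since $\log\log T=o(\Phi_T)$.

For the lower bound with $L=0$, take the graph of Lemma 5.3 with $t=\infty$ and $\epsilon=T^{-1/(2k)}$, and mark all $n=N$ nodes. For $\Delta\le\sqrt{n/T}$, the weights $\theta_c=\Delta(S^{-k})_{cj}e_1$ have mean square at most $\Delta^2T/N\le1$. They give (7) with $p=1$ and no error. For $L\ge1$, use Lemma 5.8.

In both cases, for large $T$, every marked group satisfies

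$$\mathbb E_{P_j}\max(x_1^p,0)\ge\kappa:=(\log T)^{-d}.$$

In the first case this follows from the atom at $e_1$. In the second it follows from the cap $x_1\ge1-1/(2p)$, whose measure has order $p^{-q/2}$. Set $\Delta=\frac\kappa8\sqrt{n/T}$. For large $T$ we have $n\ge8/\kappa$ and $T^{-3/4}\le\kappa^2/(64\sqrt T)$.

Fix a policy. Under the reward $h=0$, some marked group $j$ is pulled at most $T/n$ times in expectation. By (7), the Kullback–Leibler divergence of the law of the history under $0$ from its law under $h_j$ is at most

$$\Delta^2T/n+T^{-1/2}\le\kappa^2/32.$$

By Pinsker's inequality, the expected number of pulls of $j$ under $h_j$ is at most $T/n+\kappa T/8\le\kappa T/4$. The best arm earns at least $\Delta\kappa-T^{-3/4}$ per round in expectation. Therefore

$$R(T)\ge\tfrac34\Delta\kappa T-2T^{1/4}\ge\tfrac12\Delta\kappa T=\frac{\kappa^2}{16}\sqrt{nT}.$$

Substitute the value of $n$. When $L\ge1$, let $\eta\downarrow0$ and $\tau\uparrow\infty$. ∎

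## 6 Conclusion

We determined how many directions an arm group graph can have, however many groups it contains, and the sample size at which the estimated graph attains that complexity. With linear rewards, $k$ hops multiply the leading term of $\log(R^*/\sqrt T)$ by $k^{-(1-1/d)}$. With a sigmoid layer they leave it unchanged, because the network can rebuild the products of moments that aggregation suppresses.

These are worst-case asymptotics in fixed dimension. We make no claim about practical horizons, the computational cost of Sup-AGG, or the regret of AGG-UCB itself.

## A Lemma for Counting Multi-Indices

**Proof of Lemma 5.1.** Put

$$\beta_\nu=\big(2q\,\mathrm{Li}_d(e^{-\nu})\big)^{1/d},\qquad\tau_\nu=2\,\mathrm{Li}_q(e^{-\nu})\,\beta_\nu^{-q}.$$

The derivative of $\frac dq\beta_\nu$ in $\nu$ is $-\tau_\nu$. The Cauchy–Schwarz inequality $\mathrm{Li}_q^2\le\mathrm{Li}_{q-1}\mathrm{Li}_d$ shows that $\log\tau_\nu$ has negative derivative. Thus $\tau_\nu$ decreases strictly from $\tau_c$ to 0. The minimum defining $s(\tau)$ is attained at $\nu=0$ if $\tau\ge\tau_c$, and otherwise only at the solution of $\tau_\nu=\tau$. This proves the last assertion of the lemma.

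Let $\delta=D^{-1/d}$. For $j\in\{0,1,2\}$ and $u>0$, Riemann sums give

$$\delta^q\sum_{i\ge1}(\delta n_i)^je^{-u\delta n_i}\longrightarrow2\,\frac{(q+j-1)!}{(q-1)!}\,u^{-q-j}.\tag{8}$$

The left side is at most $Cu^{-q-j}$, and restricting the sum to $I$ does not change the limit.

Fix $\beta>0$ and $\nu\ge0$. Let the $\alpha_i$ be independent, with $\Pr(\alpha_i=r)=(1-z_i)z_i^r$ and $z_i=e^{-\nu-\beta\delta n_i}$. The index $i$ ranges either over all $i\ge1$ or over $I$. In both cases,

$$\Pr(\alpha)=Z^{-1}\exp\Big(-\nu|\alpha|-\beta\delta\sum_in_i\alpha_i\Big),\qquad\delta^q\log Z\to2\,\mathrm{Li}_d(e^{-\nu})\beta^{-q}.$$

The limit follows from (8) by expanding $-\log(1-z_i)$ and using dominated convergence.

*Upper bound.* Use all indices. Since probabilities sum to 1, $|\mathcal A_t(D)|\le Ze^{\nu t+\beta\delta D}$. Taking $\beta=\beta_\nu$ gives

$$\limsup\delta^q\log|\mathcal A_t(D)|\le\nu\tau+\tfrac dq\beta_\nu.$$

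Now minimize over $\nu$. If $\tau=\infty$, take $\nu=0$ and omit the term $\nu t$.

*Lower bound.* Use the indices in $I$. Choose $\nu>0$ with $\tau_\nu\le\tau$, and $\beta>\beta_\nu$. By (8),

$$\delta^q\,\mathbb E|\alpha|\to\tau_\nu(\beta_\nu/\beta)^q<\tau,\qquad D^{-1}\,\mathbb E\sum_in_i\alpha_i\to(\beta_\nu/\beta)^d<1.$$

Since $\operatorname{Var}\alpha_i\le z_i/(1-e^{-\nu})^2$, both normalized sums have variance $O(\delta^q)$. With probability tending to 1, therefore, $\alpha\in\mathcal A_t^\circ(D)$ and

$$-\delta^q\log\Pr(\alpha)=2\,\mathrm{Li}_d(e^{-\nu})\beta^{-q}+\nu\tau_\nu(\beta_\nu/\beta)^q+\beta(\beta_\nu/\beta)^d+o(1).$$

Counting these outcomes and letting $\beta\downarrow\beta_\nu$ gives

$$\liminf\delta^q\log|\mathcal A_t^\circ(D)|\ge\nu\tau_\nu+\tfrac dq\beta_\nu.$$

If $\tau<\tau_c$, choose $\nu$ with $\tau_\nu=\tau$. Otherwise let $\nu\downarrow0$. ∎

## B Lemma for Undoing the Aggregation

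**Proof of Lemma 5.8.** We fill the graph with copies of a few well-separated *anchor* distributions, on which aggregation can be inverted cheaply. A polynomial in the similarities to the anchors then isolates any marked group.

Take $I$ and $M$ as in Section 5, and put

$$t=\lfloor\tau D^{q/d}\rfloor,\qquad\mathcal A=\mathcal A_t^\circ(D),\qquad n=|\mathcal A|,\qquad H=|I|+1,\qquad\Upsilon=e^{\log^3D}.$$

Lemma 5.1 gives the stated size of $n$. Let $p$ be the odd number in $\{t+H,t+H+1\}$. Then $p=O(D^{q/d}\log^qD)$, so for large $T$,

$$p\le\log T\le\Upsilon,\qquad n\Upsilon^{O(p)}=T^{o(1)},\qquad(C_1M)^D=T^{(1-\eta)/2+o(1)}.\tag{9}$$

*Step 1: the anchors.* Let $m=\lceil\log_2H\rceil=O(\log D)$. The indices $1,\dots,m$ lie outside $I$. Choose $a=D^{-C}$ such that $a\sum_{1\le n_i\le M}\|Y_i\|_\infty\le1/2$, and choose distinct labels $\omega_i\in\{\pm1\}^m$ for $i\in I\cup\{0\}$. Define

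$$Q_i=\Big(1+a\sum_{l=1}^m\omega_{il}Y_l+a\,\mathbf 1\{i\ne0\}Y_i\Big)dx.$$

By (3), the matrix $[w(Q_i,Q_{i'})]$ is the entrywise product of two matrices. One comes from the coordinates in $I$, and is positive semidefinite with unit diagonal. The other comes from the labels, and is a principal submatrix of a Kronecker product of $m$ matrices of size $2\times2$. The $l$-th of these has least eigenvalue

$$1-e^{-4a^2\lambda_l/\sigma_s}\ge e^{-O(\log D\log\log D)}.$$

The Schur product theorem therefore gives

$$\lambda_{\min}[w(Q_i,Q_{i'})]\ge1/\Upsilon,\qquad\text{and hence}\qquad1-w(Q_i,Q_{i'})\ge1/\Upsilon\quad(i\ne i').\tag{10}$$

*Step 2: the marked nodes.* For $i\in I$, put $\delta_i=a^2\lambda_i/\sigma_s$. By (2), $\delta_i\le1/(2\Upsilon)$. For $u\in[1/2,1]^I$, the distribution $P=(1+a\sum_{i\in I}u_iY_i)dx$ has density at least $1/2$. By (3),

$$w(P,Q_i)/w(P,Q_0)=e^{\delta_i(2u_i-1)}.$$

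So for every $y\in[0,1]^I$, there is such a distribution $P_y$ whose ratios are $1+\delta_iy_i$.

Take Fekete points $y^{(1)},\dots,y^{(n)}\in[0,1]^I$ for the span of $\{y^\alpha:\alpha\in\mathcal A\}$, with basis $\ell_j=\sum_\alpha c_{j\alpha}y^\alpha$. By Markov's inequality, one differentiation multiplies the uniform norm of a polynomial of degree at most $t$ on $[0,1]$ by at most $2t^2$. Hence $|c_{j\alpha}|\le(2t^2)^t$.

The graph consists of the marked nodes $P_{y^{(j)}}$ and $N_0=\lfloor T/(2H)\rfloor$ copies of each anchor. Thus $T/3\le N\le T$.

*Step 3: inverting the extra hops.* Put $\xi_i(c)=w(P_c,Q_i)/\sqrt{\bar a_c}$, which lies in $[w_0,w_0^{-1/2}]$. Let $\chi_i$ be the indicator vector of the copies of $Q_i$, and let $\bar a_i$ be their mean degree. Then

$$\xi_i=Su_i,\qquad u_i=(N/N_0)\sqrt{\bar a_i}\,\chi_i.$$

Let $\Pi$ set the marked coordinates to zero. The operator $\Pi S$ preserves the span of the $\chi_i$. In that basis, its matrix is

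$$\frac{N_0}N\Big[\frac{w(Q_i,Q_{i'})}{\sqrt{\bar a_i\bar a_{i'}}}\Big],$$

whose least eigenvalue is at least $\Upsilon^{-2}$ by (10). So there is a vector $v_i$ in the span with $(\Pi S)^{k-1}v_i=u_i$ and $\|v_i\|_\infty\le\Upsilon^{2k}$. It satisfies $(S\Pi)^kv_i=\xi_i$.

As operators on $\ell_\infty$, we have $\|S\|\le1/w_0$ and $\|S-S\Pi\|\le n/(w_0N)$. Telescoping gives $\|S^kv_i-\xi_i\|_\infty\le T^{-1+o(1)}$. Consequently,

$$f_i(c,x):=\Upsilon^{-2k}x_1(S^kv_i)_c=\Upsilon^{-2k}x_1\xi_i(c)+O(T^{-1+o(1)})\tag{11}$$

belongs to $\mathcal F_0(\mathcal G)$ and is bounded by 1.

*Step 4: an isolating polynomial.* For each anchor $i$, choose a different anchor $i'$. For a marked node $j$, define the homogeneous polynomial of degree $p$

$$\Psi(\xi)=\xi_0^{\,p-t-H}\prod_{i\in I\cup\{0\}}\big(\xi_{i'}-w(Q_i,Q_{i'})\xi_i\big)\cdot\sum_{\alpha\in\mathcal A}c_{j\alpha}\,\xi_0^{\,t-|\alpha|}\prod_{i\in I}\Big(\frac{\xi_i-\xi_0}{\delta_i}\Big)^{\alpha_i}.$$

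At a copy of $Q_i$, the $i$-th factor of the first product vanishes. At a marked node $c$, every factor of that product is at least $w_0/(2\Upsilon)$ by (10), and the sum equals $\xi_0(c)^t\ell_j(y^{(c)})$. Therefore $\Psi(\xi(c))=0$ for $c\ne j$, and $\Psi(\xi(j))\ge T^{-o(1)}$.

By (2) and (9), $\prod_i\delta_i^{-\alpha_i}\le T^{(1-\eta)/2+o(1)}$ for every $\alpha\in\mathcal A$. The coefficients of $\Psi$ obey a bound of the same form in $\ell_1$ norm. Since $\Delta\le T^{-1/2+o(1)}$, the coefficients of

$$\widetilde\Psi=4^{L-1}\Delta\,\Upsilon^{2kp}\,\Psi/\Psi(\xi(j))$$

have $\ell_1$ norm at most $T^{-\eta/2+o(1)}$. By (11) and homogeneity,

$$\widetilde\Psi(f(c,x))=4^{L-1}\Delta x_1^p\,\mathbf 1\{c=j\}+O(T^{-1+o(1)}).\tag{12}$$

*Step 5: realization by sigmoids.* The polarization identity reads

$$f_{i_1}\cdots f_{i_p}=\frac{p^p}{2^pp!}\sum_{\varepsilon\in\{\pm1\}^p}\varepsilon_1\cdots\varepsilon_p\Big(\frac1p\sum_l\varepsilon_lf_{i_l}\Big)^p.$$

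The class $\mathcal F_0$ is convex and symmetric, and $p^p/p!\le e^p$. So $\widetilde\Psi(f)$ is a combination of $p$-th powers of members of $\mathcal F_0$ bounded by 1, with total weight at most $T^{-\eta/2+o(1)}$.

It remains to approximate $z^p$ on $[-1,1]$. Let

$$\psi(z)=\sigma(z)-\sigma(-z)=\tanh(z/2)=\sum_{l\ge1\text{ odd}}\frac{4z}{l^2\pi^2+z^2}.$$

Its $p$-th Taylor coefficient $\psi_p$ satisfies $|\psi_p|\ge4\pi^{-p-1}$. Its Taylor polynomial $\psi^{[J]}$ of degree $J=\lceil3\log T\rceil$ has error $O(T^{-3})$ on $[-1,1]$.

By Markov's inequality, the functional $\varphi\mapsto\varphi^{(p)}(0)$ has norm at most $J^{2p}$ on polynomials of degree at most $J$, with the uniform norm on $[-1,1]$. By finite-dimensional duality, it equals a finite sum $\sum_la_l\varphi(r_l)$ with $|r_l|\le1$ and $\sum_l|a_l|\le J^{2p}=T^{o(1)}$. Applying it to $\varphi(r)=\psi^{[J]}(rz)$ gives

$$z^p=\sum_l\frac{a_l}{p!\,\psi_p}\,\psi(r_lz)+O(T^{-3+o(1)})\qquad(|z|\le1).$$

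Substituting this into the powers above gives a single sigmoid layer of total weight at most $T^{-\eta/2+o(1)}\le B$. This member of $\mathcal F_1(\mathcal G)$ also equals the right side of (12).

Finally, apply the layer $z\mapsto\frac12(\sigma(z)-\sigma(-z))=z/4+O(|z|^3)$ another $L-1$ times. Its inputs have size at most $T^{-1/2+o(1)}$, so the total error stays at most $T^{-1+o(1)}$. The resulting member of $\mathcal F_L(\mathcal G)$ satisfies (7). ∎
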